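\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Minimax Rates and Round Complexity of Decentralized Differentially Private PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

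\begin{abstract}
We determine, up to logarithmic factors, how accurately Principal Component Analysis (PCA) can be performed under $(\epsilon,\delta)$-Differential Privacy (DP) when each of $m$ mutually distrustful agents sees only $b=p/m$ of the $p$ coordinates of every record. For $N$ Gaussian records, eigengap $\Delta$ and $k\le b/2$, the minimax squared error for the leading $k$-dimensional eigenspace is $kp/(\Delta^2\epsilon^2N)$. A decentralized power method attains this rate. The lower bound covers every interactive protocol, including those that reuse records. With one round of communication, the error for the principal eigenvector is larger by a factor $b$. We also quantify the exchange between rounds and data. For two agents with a common factor, $p^{1+1/T}/(\Delta^2\epsilon^2)$ records are necessary and sufficient in $T$ rounds, for every $T$. For the full covariance matrix, interaction gains at most logarithmic factors. The main step shows that a private message carries information about the signal only in proportion to what its sender already knows about the signal's direction.
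\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{inding} the dominant directions of variation in a dataset is harder when no one holds a complete record. A hospital and an insurer store different attributes of the same people, and the meters of a power grid observe different coordinates of the same state. If the records are the columns of $X\in\R^{p\times N}$, each of $m$ agents owns a block of rows:
\begin{equation}
X=\begin{bmatrix}X_1\\ \vdots\\ X_m\end{bmatrix}.\label{eq:split}
\end{equation}
The agents want the leading eigenvectors of the covariance. Most work on private distributed PCA splits the columns instead, so that $XX^\top$ is a sum of local terms. Under \eqref{eq:split}, no agent can form any off-diagonal block $X_iX_l^\top$.

Campbell, Scaglione and Peisert \cite{campbell} proposed a private power method for \eqref{eq:split}, in which agents exchange embeddings of the current iterate. In their experiments it outperforms a single noisy release of the data, and iterations can be exchanged for privacy. This leaves three questions. What is the best accuracy of any private protocol? Is iteration needed to reach it? How much is each round worth? We answer these questions when the protected unit is an agent's part of a record.

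\subsection{Notation and Preliminaries}
There are $m\ge2$ agents with $b=p/m\ge2$ rows each. Our $p$ and $N$ are $n$ and $d$ in \cite{campbell}. Column $j$ of $X_i$ is $x_{ij}\in\R^b$, and $y(j)$ is entry $j$ of a vector $y$. The eigenvalues of the covariance $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $U\in\R^{p\times k}$ holds its leading eigenvectors. The Euclidean and operator norms are both written $\norm{\cdot}$. The letters $c,C$ denote positive universal constants, and $L$ denotes a factor $C\log^C(pN/\delta)$, which $\tilde O$ and $\tilde\Theta$ suppress. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

\begin{definition}[Protocol]
In each of $T$ rounds, every agent broadcasts a message computed from its block, its private coins and the earlier rounds. The transcript $\Pi_t$ consists of any public coins and the first $t$ rounds. At the end, agent $i$ computes an output $\hat U_i\in\R^{b\times k}$ from its block, its coins and $\Pi_T$.
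\end{definition}
Message length and computation are unrestricted. We assume only that messages have densities with respect to data-independent $\sigma$-finite measures, as bit strings and Gaussian-perturbed vectors do. The density of $\Pi_t$ given $X$ then has the form
\begin{equation}
\textstyle\prod_{i=1}^m f_i(\pi,X_i),\label{eq:product}
\end{equation}
where $f_i$ does not involve the other agents' round-$t$ messages.

\begin{definition}[$(\epsilon,\delta)$-DP \cite{dworkroth}]\label{def:dp}
A protocol is private if, for all $X,X'$ that differ in a single vector $x_{ij}$ and all events $S$,
\[
\Pr[\Pi_T\in S\mid X]\le e^\epsilon\Pr[\Pi_T\in S\mid X']+\delta.
\]
\end{definition}

Let $\hat P$ project onto the column span of the stacked outputs. The \emph{loss} is $k^{-1}\norm{(I-\hat P)U}_F^2$, which for $k=1$ is the squared sine of the angle to the principal eigenvector. For a class $\cC$ of covariances, $R_T(\cC)$ is the infimum of those $\alpha$ for which some private $T$-round protocol has loss at most $\alpha$ with probability at least $0.9$ for every $\Sigma\in\cC$. We set $R_\infty=\inf_TR_T$.

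\textbf{Threat Model}: Agents follow the protocol, but each must be protected even if all the others pool their views. That coalition sees every message, so we treat the transcript as public. Privacy is information-theoretic and holds for every $X$, and distributional assumptions serve only for accuracy. For $m=2$, collusion plays no role. With an honest majority and pairwise private channels, the agents could instead simulate a curator \cite{bgw}. Our adjacency relation differs from that of \cite{campbell}, where one row moves by at most unit norm, and neither relation contains the other.

\subsection{Prior Art}
Private PCA with a curator is treated in \cite{dwork14,hardtprice} for arbitrary data and in \cite{liu,caixiazha} for random data. For the column partition, \cite{wangxu} studies the non-interactive local model and \cite{li} obtains federated minimax rates. The power method for \eqref{eq:split} is due to \cite{scaglione}. Its private version \cite{campbell} comes with privacy and convergence bounds, but without a lower bound.

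The partition \eqref{eq:split} is also called vertical. Lower bounds for a single private inner product between two parties begin with \cite{mcgregor}, and \cite{chakraborty} treats a scalar correlation. Two recent papers are closest to ours. In \cite{vertcov}, tight bounds are given for covariance estimation when two parties send one message each. In \cite{auddy}, non-interactive and sequentially interactive protocols are separated for two-server linear regression. Related problems with a bit budget in place of privacy are studied in \cite{hadar,rahmani}. To our knowledge, neither the minimax rate of private PCA under \eqref{eq:split} nor its dependence on the number of rounds was known.

We borrow several ideas. Fresh batches for power iterations appear in \cite{mitliagkas}, and our second-moment analysis is in the style of \cite{jain}. The converse uses the integration by parts behind the van Trees inequality \cite{gill}, and the contraction of Fisher information under local privacy \cite{barnes}. Using \eqref{eq:product} to show that an inner product stays uncertain goes back to \cite{mcgregor}. Geometric growth of the overlap with a hidden spike is the strategy of \cite{simchowitz,kacham} for linear queries. Here that growth has to be controlled for arbitrary private messages on dependent inputs.

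\noindent\textbf{Contributions}:
\begin{itemize}
\item We give a decentralized private power method with loss $\tilde O(kp/(\Delta^2\epsilon^2N))$, for any number of agents.
\item We prove a matching lower bound for all interactive protocols when $k\le b/2$.
\item We prove a lower bound for every number of rounds. Up to logarithmic factors, it is tight for one round and any $m$, and in a common-factor model for two agents and any $T$.
\item We find the minimax rate for the whole covariance matrix under arbitrary interaction. One round attains it.
\end{itemize}

\section{Proposed Method}
We start from the ordinary power iteration, distribute it, and then make each matrix--vector product private.

\subsection{Centralized Power Iteration}
\begin{assumption}\label{as:data}
The columns of $X$ are independent $\cN(0,\Sigma)$ vectors, with $\Sigma\preceq2I$ and $\lambda_k-\lambda_{k+1}\ge\Delta$. If $k\ge2$, the agents know the midpoint $\mu=(\lambda_k+\lambda_{k+1})/2$.
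\end{assumption}
We call this class $\cC_k$. The lower bounds also hold with $\mu$ known. To study few rounds we use two subclasses of $\cC_1$, with $\Delta\le1$:
\begin{itemize}
\item the \emph{spiked} class $\cS$, where $\Sigma=I+\Delta vv^\top$ for a unit vector $v$;
\item the \emph{common-factor} class $\cM$, where $\Sigma_{ii}=I_b$ and $\Sigma_{il}=\frac{\Delta}{m-1}v_iv_l^\top$ for $i\ne l$, with unit vectors $v_i\in\R^b$.
\end{itemize}
In $\cM$, the principal eigenvector stacks the $v_i/\sqrt m$, and each block of data taken alone is white noise.

The shifted power method draws $q\sim\cN(0,I_p)$ and repeats
\begin{equation}
q\leftarrow\Sigma q-sq.\label{eq:power}
\end{equation}
We take $s=-1$ on $\cC_1$ and $s=1$ on $\cS$ and $\cM$. As in \cite{campbell}, the iterate is not normalized.

\subsection{Decentralized Power Iteration}
Let agent $i$ hold block $q_i$ of $q$. Following \cite{scaglione}, block $i$ of $XX^\top q$ is $X_i\sum_lX_l^\top q_l$. One product therefore needs only the sum of the embeddings $X_l^\top q_l$. Any connected network can form this sum by relaying messages, and we count such an exchange as one round.

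\subsection{Decentralized DP-Power Iteration}
Algorithm~\ref{alg:prod} replaces $\Sigma q$ in \eqref{eq:power}. Its parameters are
\[
\sigma=8\sqrt{\log(e/\delta)}/\epsilon,\qquad\tau^2=4\log(400pN),
\]
and $\clip_a$ truncates each entry to $[-a,a]$. Every call uses new records. Each agent perturbs its embedding in proportion to $\norm{q_i}$. The variances then add up to a multiple of $\norm q^2$, which removes any dependence on $m$.

\begin{algorithm}
\caption{Private product, at agent $i$}\label{alg:prod}
\begin{algorithmic}[1]
\State \textbf{Input:} block $q_i$, unused batch $\mathcal B$ of $n$ columns
\State Draw $g_i\sim\cN(0,I_n)$ and $g_i'\sim\cN(0,I_b)$
\State $y_i=\big(\clip_{\tau\norm{q_i}}(x_{ij}^\top q_i)\big)_{j\in\mathcal B}+\sigma\tau\norm{q_i}g_i$
\State Broadcast $y_i$ and form $y=\sum_ly_l$
\State \Return $\frac1n\big(\sum_{j\in\mathcal B}\clip_\tau(x_{ij})y(j)+\sigma\tau\sqrt b\,\norm y_\infty g_i'\big)$
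\end{algorithmic}
\end{algorithm}

For $k\ge2$, the agents apply the power method to a polynomial in $\Sigma$ that approximates $UU^\top$. They run it from $36k$ independent starting vectors, publish the results, and keep the top $k$ left singular vectors. Appendix~\ref{app:conv} gives the details.

\section{Analysis}
We treat privacy first, then convergence, and then the limits of arbitrary protocols.

\subsection{Privacy}
\begin{theorem}\label{th:dp}
Suppose a protocol accesses the data only through calls to Algorithm~\ref{alg:prod} on disjoint batches fixed in advance. Then it is $(\epsilon,\delta)$-DP, even if the inputs and outputs of all calls are published.
\end{theorem}
The proof is in Appendix~\ref{app:dp}. In particular, the agents may exchange their final blocks at no further cost in privacy.

\subsection{Convergence}
All rates are expressed through the signal-to-noise ratio
\[
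\gamma:=\Delta^2\epsilon^2N/p.
\]
\begin{theorem}\label{th:conv}
\emph{(a)} $R_\infty(\cC_k)\le Lk/\gamma$, and $\tilde O(1/\Delta)$ rounds suffice.

\emph{(b)} For every $T\ge1$,
\[
R_T(\cS)\le L/\gamma+p\,(L/\gamma)^T.
\]
The same bound holds for $R_T(\cM)$ when $m=2$.
\end{theorem}
The proof is in Appendix~\ref{app:conv}. In (b), the first term is the noise floor, and the second is what remains of the random initialization.

\subsection{Lower Bound}
The next theorem is our main result. It shows that both terms are unavoidable.
\begin{theorem}\label{th:lower}
There is a universal $c_0>0$ such that the following holds when $\Delta\le c_0$ and $\delta\le\epsilon^3b^{-3/2}$.

\emph{(a)} If $1\le k\le b/2$, then $R_\infty(\cC_k)\ge c\min\{1,k/\gamma\}$.

\emph{(b)} For every $T\ge1$,
\[
R_T(\cM)\ge c\min\Big\{1,\ \frac1\gamma+\frac b{(C\gamma)^T}\Big\}.
\]
The same bound holds for $R_T(\cS)$ if $N\le c_0mp/\Delta^2$.
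\end{theorem}
The last condition has a simple meaning. A spike spread evenly over the agents has strength $\Delta/m$ in each block, so an agent working alone needs about $bm^2/\Delta^2=mp/\Delta^2$ records to find it.

The proof is in Appendix~\ref{app:lower}. For $k=1$, it tracks the best mean squared overlap $\kappa(t)$ that an agent can achieve with its own block direction after $t$ rounds. Privacy limits a transcript to explaining $O(\epsilon^2)$ of the total variance of each $x_{ij}$. We show that only a fraction $O(\kappa(t-1))$ of this amount can fall on the signal direction. The Fisher information that reaches an agent about its direction is then $O(\gamma b^2\kappa(t-1))$, which gives
\begin{equation}
\kappa(t)\le8/b+C\gamma\,\kappa(t-1).\label{eq:rec}
\end{equation}
The argument uses only the privacy of the whole transcript. It does not assume that the budget is divided among rounds.

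Theorems~\ref{th:conv} and~\ref{th:lower} together give the following.
\begin{corollary}\label{cor:rates}
Under the conditions of Theorem~\ref{th:lower}, for $k\le b/2$,
\[
R_\infty(\cC_k)=\tilde\Theta\Big(\min\Big\{1,\frac{kp}{\Delta^2\epsilon^2N}\Big\}\Big).
\]
For two agents, the number of records needed to reach loss $\alpha\le c$ on $\cM$ in $T$ rounds is
\[
\tilde\Theta\Big(\frac p{\Delta^2\epsilon^2}\Big(\frac1\alpha+\Big(\frac p\alpha\Big)^{1/T}\Big)\Big).
\]
\end{corollary}
The non-private loss for the principal eigenvector is of order $p/(\Delta^2N)$. Privacy under \eqref{eq:split} therefore costs as much as discarding all but an $\epsilon^2$ fraction of the records. With a curator, the extra loss on $\cS$ is only $\tilde O(p^2/(\Delta^2\epsilon^2N^2))$ \cite{caixiazha}, which becomes negligible as $N$ grows.

\section{Comparison with a Single Release}
The experiments in \cite{campbell} compare the power method with one local DP (LDP) release of the data. We compare it with the best possible one-round protocol.

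\subsection{LDP-Method}
Adding noise to every record is wasteful, and it is better to average first, as in \cite{chakraborty} for a scalar correlation. Divide the columns into $N'=\lfloor N/n\rfloor$ groups of size $n=\lceil\sigma^2\tau^2b\rceil$. For each group $\mathcal B$, agent $i$ publishes
\begin{equation}
\textstyle n^{-1/2}\sum_{j\in\mathcal B}\clip_\tau(x_{ij})+\cN(0,I_b).\label{eq:oneshot}
\end{equation}
Stack these releases into $Y\in\R^{p\times N'}$ and let $\hat\Sigma=YY^\top/N'-I$.

\subsection{Privacy vs. Accuracy}
\begin{corollary}\label{cor:one}
Assume the conditions of Theorem~\ref{th:lower}.

\emph{(a)} $R_1(\cC_1)=\tilde\Theta(\min\{1,b/\gamma\})$.

\emph{(b)} Consider estimating $\Sigma\preceq2I$ from the transcript, with success probability $0.9$. For every $T\ge1$, the minimax value of $\norm{\hat\Sigma-\Sigma}^2$ is $\tilde\Theta(\min\{1,pb/(\epsilon^2N)\})$.
\end{corollary}
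The proof is in Appendix~\ref{app:one}. Iteration thus saves a factor $b$ for the principal eigenvector. The saving comes from learning which direction of each block deserves the privacy budget, and it disappears when all directions are wanted.

\section{Conclusion}
We have shown that a decentralized private power method is minimax optimal, up to logarithmic factors, among all protocols for row-partitioned Gaussian data. A single release loses a factor equal to the block dimension. For two agents with a common factor, the power method is optimal at every number of rounds.

Some gaps remain. On $\cS$, our $T$-round bounds on the number of records differ by a factor $m^{1/T}$, in addition to logarithms. On the whole class $\cC_1$, we have matching bounds for one round and for $\tilde O(1/\Delta)$ rounds, but not in between. The converse assumes equal blocks with $b\ge2$, and the method for $k\ge2$ assumes a known midpoint $\mu$.

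\appendices
\section{Privacy Proofs}\label{app:dp}
\begin{proof}[Proof of Theorem~\ref{th:dp}]
We use three facts about zero-concentrated DP (zCDP) from \cite{bun}. A Gaussian mechanism whose ratio of sensitivity to noise deviation is $a$ satisfies $(a^2/2)$-zCDP. These parameters add under adaptive composition. Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

Given all earlier releases, a change of $x_{ij}$ affects only steps 3 and 5 of one call at agent $i$. Their sensitivities are $2\tau\norm{q_i}$ and $2\tau\sqrt b\norm y_\infty/n$, so $a=2/\sigma$ for both. Hence $\varrho=4/\sigma^2=\epsilon^2/(16\log(e/\delta))$, which suffices.
\end{proof}

\section{Convergence}\label{app:conv}
We analyze the process without clipping. Each batch is independent of the input $q$ of its call. Hence each of the at most $2pN$ clipping thresholds is exceeded with probability at most $2e^{-\tau^2/4}$. The clipped and unclipped processes therefore agree with probability at least $0.99$.

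\begin{lemma}\label{lem:noise}
Let $\nu=C\sigma^2\tau^4/n$ with $C$ large, and suppose $p\nu\le1$. Given the past, the unclipped call returns $\Sigma q+e$, where $\E e=0$ and $\Cov(e)\preceq\nu\norm q^2I$.
\end{lemma}
\begin{proof}
Write $x_j$ for a full record. Then $y(j)$ is $x_j^\top q$ plus independent centered Gaussian noise of variance $\sigma^2\tau^2\norm q^2$, so the output has mean $\Sigma q$. For a unit vector $a$, Gaussian moment bounds give $\E[\ip{a,x_j}^2y(j)^2]\le C\sigma^2\tau^2\norm q^2$ and $\E\norm y_\infty^2\le C\sigma^2\tau^4\norm q^2$. Thus
\[
\E\ip{a,e}^2\le C\big(\sigma^2\tau^2/n+\sigma^4\tau^6b/n^2\big)\norm q^2.
\]
The assumption $p\nu\le1$ gives $\sigma^2\tau^2b\le n$, and the claim follows.
\end{proof}

In the next lemma, subscripts denote time.
\begin{lemma}\label{lem:dyn}
Let $A$ be symmetric with $\norm A\le1$. Let $P$ be a rank-$k$ projector commuting with $A$, with $\norm{A(I-P)}^2\le1-h$ for some $h\in(0,1]$. Suppose $q_0\sim\cN(0,I_p)$ and $q_{t+1}=Aq_t+e_{t+1}$, where, given the past, $e_{t+1}$ is centered with covariance at most $(\eta/p)\norm{q_t}^2I$. If $\zeta:=2\eta/h+3k\eta T/p\le1/2$, then for $t\le T$,
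\begin{align*}
d_t&:=\E\norm{Pq_t-A^tPq_0}^2\le k\zeta,\\
r_t&:=\E\norm{(I-P)q_t}^2\le p(1-h+\eta)^t+2k\zeta.
\end{align*}
\end{lemma}
\begin{proof}
Martingale increments are orthogonal, so $\E\norm{q_t}^2\le k+d_t+r_t$ and
\begin{align*}
d_{t+1}&\le d_t+(k\eta/p)(k+d_t+r_t),\\
r_{t+1}&\le(1-h)r_t+\eta(k+d_t+r_t).
\end{align*}
Suppose $d_s\le k$ for all $s<t$. Since $\eta\le h/4$, the second recursion gives the bound on $r_s$ for $s\le t$. Summing the first recursion then gives $d_t\le(k\eta/p)(2p/h+3kT)=k\zeta\le k$. This closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
The records are divided equally among the calls. We may assume that the claimed bound is below $1$. For $L$ large enough, this ensures $n\ge1$ and all the smallness conditions used below.

\emph{Part (a), $k=1$.} Run \eqref{eq:power} with $s=-1$ for $T=\lceil4\Delta^{-1}\log(pN)\rceil$ rounds. After rescaling the iterates, Lemma~\ref{lem:dyn} applies with $A=(\Sigma+I)/(1+\lambda_1)$, $h=\Delta/3$ and $\eta=p\nu$. Here $\zeta=\tilde O(1/\gamma)$ and $p(1-h+\eta)^T\le1/N$. For the principal eigenvector $v$,
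\begin{equation}
\sin^2(q_T,v)\le\norm{q_T-\ip{v,q_0}v}^2/\ip{v,q_0}^2.\label{eq:sin}
\end{equation}
We have $|\ip{v,q_0}|\ge0.05$ with probability at least $0.96$. Markov's inequality for the numerator finishes this case.

\emph{Part (b), class $\cS$.} Use $s=1$ and $T'=\min\{T,\lceil\log p\rceil+1\}$ rounds. Now $A=vv^\top$, $h=1$ and $\eta=p\nu/\Delta^2=\tilde O(1/\gamma)$. Lemma~\ref{lem:dyn} and \eqref{eq:sin} give loss $O(\chi)$, where $\chi=\eta+p\eta^{T'}$. If $T'<T$, then $\eta\le1/e$ gives $p\eta^{T'}\le\eta$.

\emph{Part (b), class $\cM$ with $m=2$.} Use the same iteration. The matrix $A=(\Sigma-I)/\Delta$ swaps $(v_1,0)$ and $(0,v_2)$, and vanishes on their orthogonal complement. Apply Lemma~\ref{lem:dyn} with $k=2$ and $h=1$. Let $q$ and $q'=Aq+e$ be the last two rescaled iterates, and let $a_i=\ip{q_i,v_i}$, where subscripts again denote blocks. With probability at least $0.97$,
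\[
|a_1|,|a_2|\ge c,\qquad\norm q^2\le C(1+p\eta^{T'-1})\le2Cp.
\]
Moreover, $q'=(a_2v_1,a_1v_2)+e$ and $\ip{q_1',q_1}=a_1a_2+\ip{e_1,q_1}$. Given such a $q$,
\[
\E\norm e^2\le\eta\norm q^2,\qquad\E\ip{e_1,q_1}^2\le(\eta/p)\norm q^4,
\]
and both bounds are $O(\chi)$. Agent 1 multiplies $q_1'$ by the sign of $\ip{q_1',q_1}$, and each agent scales its block to unit length. With conditional probability at least $0.95$, the result lies within $O(\sqrt\chi)$ of $\operatorname{sign}(a_1)(v_1,v_2)$.

\emph{Part (a), $k\ge2$.} Let $B=(\Sigma-\mu I)/4$ and $T=\lceil\log(pN)\rceil$. The eigenvalues of $B$ have modulus in $[\Delta/8,1/2]$. By \cite[Lemma 25]{gilyen}, there is a polynomial of degree $D=O(\Delta^{-1}\log(4T))$ that is bounded by $1$ on $[-1,1]$ and is within $1/(4T)$ of $\operatorname{sign}(x)$ for $\Delta/8\le|x|\le1$. Average it with the constant $1$ to obtain $\varphi=\sum_{j\le D}a_j\mathsf T_j$. Here $\mathsf T_j$ and $\mathsf U_j$ are the Chebyshev polynomials of the first and second kinds.

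To approximate $\varphi(B)q$, the agents use Algorithm~\ref{alg:prod} to compute $y_0=q$, $y_1=Bq+e_1$ and
\[
y_{j+1}=2By_j-y_{j-1}+e_{j+1},
\]
and they return $\sum_ja_jy_j$. All other operations are local. Solving the recursion gives
\[
\textstyle y_j=\mathsf T_j(B)q+\sum_{s\le j}\mathsf U_{j-s}(B)e_s.
\]
Since $\norm{\mathsf U_j(B)}\le2/\sqrt3$, Lemma~\ref{lem:noise} and induction give $\E\norm{y_j}^2\le2\norm q^2$ when $p\nu D\le c$.

The error $e_s$ enters the output through $G_s(B)$, where $G_s=\sum_{j\ge s}a_j\mathsf U_{j-s}$. We have
\[
\textstyle|G_s(\cos\theta)\sin\theta|\le\big|\sum_{j=s}^Da_je^{\mathrm ij\theta}\big|\le C\log(2D),
\]
because the sum is twice the convolution of $\varphi(\cos\theta)$ with a modulated Dirichlet kernel. Also $|\sin\theta|\ge\sqrt3/2$ on the spectrum of $B$. The output is therefore $\varphi(B)q$ plus centered noise of covariance at most $(\eta/p)\norm q^2I$, with $\eta=Cp\nu D\log^2(2D)$.

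Iterate this map $T$ times from each of $36k$ independent starting vectors, in parallel. There are $36kTD$ calls, so $\eta=\tilde O(k/\gamma)$. Lemma~\ref{lem:dyn} applies with $A=\varphi(B)$, $P=UU^\top$ and $h=63/64$. Let $Q_0$ and $Q$ collect the starting and final vectors. Let $W=A^TPQ_0$, where $A^T$ is the $T$-th power. Then
\[
\E\norm{Q-W}_F^2\le Ck(k\eta T+1/N).
\]
The matrix $A^T$ is at least $1/2$ on the range of $U$, and $U^\top Q_0$ is a $k\times36k$ standard Gaussian matrix. So the $k$-th singular value of $W$ is at least $\sqrt k/2$ with probability at least $0.99$ \cite{vershynin}. Let $\hat P$ project onto the top $k$ left singular vectors of $Q$. Since $W$ has rank $k$, the Eckart--Young theorem gives $\norm{(I-\hat P)W}_F\le2\norm{Q-W}_F$. The loss is thus at most $16\norm{Q-W}_F^2/k^2$, and Markov's inequality completes the proof.
\end{proof}

\section{Lower Bound}\label{app:lower}
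We take $c_0\le1/8$. Increasing $\delta$ only enlarges the set of private protocols, so we set $\delta=\epsilon^3b^{-3/2}$.

\subsection{The Prior and Its Score}
Draw $O_1,\dots,O_m$ independently and uniformly from $SO(b)$, and let $o_{i1},\dots,o_{ib}$ be the columns of $O_i$. The index $r$ ranges over $1,\dots,k$, and $a$ ranges over $k+1,\dots,b$. Let $u_r$, $z_{ir}$ and $w_{ia}$ be independent $\cN(0,I_N)$ vectors, independent of $O$. Define $X_i$ by
\[
X_i^\top o_{ir}=\xi_{ir}:=\sqrt\rho\,u_r+\omega z_{ir},\qquad X_i^\top o_{ia}=w_{ia}.
\]
We use two choices of parameters:
\begin{itemize}
\item[(M)] $\rho=\Delta/(m-1)$ and $\omega^2=1-\rho$;
\item[(S)] $k=1$, $\rho=\Delta/m$ and $\omega=1$.
\end{itemize}
Let $U_i$ be the first $k$ columns of $O_i$. In both cases $U$ stacks the $U_i/\sqrt m$, with $\lambda_k=1+\Delta$ and $\lambda_{k+1}=1$, so $\mu$ reveals nothing about $O$. Choice (M) lies in $\cC_k$, and in $\cM$ if $k=1$. Choice (S) lies in $\cS$. In both cases $m\rho\le2\Delta$ and $\omega^2\ge7/8$.

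Fix a time $t$ and let $\cH=\sigma(\Pi_t,O,u)$. The blocks $X_i$ are independent given $(O,u)$. By \eqref{eq:product}, they remain independent given $\cH$.

Fix an agent $i$. Let $D_{ar}$ differentiate along the rotation of $O_i$ with $D_{ar}o_{ir}=o_{ia}$ and $D_{ar}o_{ia}=-o_{ir}$, holding $X$ fixed. Put $s^2=\rho+\omega^2$ and define
\begin{align*}
S^0_{ar}&=(1-s^{-2})\ip{w_{ia},\xi_{ir}},\\
S_{ar}&=\frac\rho{s^2\omega}\Big\langle w_{ia},\ \E\Big[\sum_{l\ne i}z_{lr}\,\Big|\,X_i,\Pi_t,O\Big]\Big\rangle.
\end{align*}
Let $J(t)$ be the maximum over $i$ of $\sum_{a,r}\E S_{ar}^2$, so that $J(0)=0$. Under (M), $S^0=0$. Under (S), the assumption on $N$ reads $N\rho^2\le c_0b$, so
\begin{equation}
\textstyle\sum_{a}\E(S^0_{a1})^2\le bN\rho^2\le b^2.\label{eq:local}
\end{equation}

\begin{lemma}\label{lem:parts}
If $\Phi(O_i,X_i,\Pi_t)$ is bounded and smooth in $O_i$ with bounded derivative, then $\E[D_{ar}\Phi]=-\E[\Phi\,(S^0_{ar}+S_{ar})]$.
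\end{lemma}
\begin{proof}
The law of $\Pi_t$ given $X$ does not involve $O$. Invariance of Haar measure therefore gives $\E[D_{ar}\Phi]=-\E[\Phi\,D_{ar}\log\mathsf p(X\mid O)]$, where $\mathsf p$ is the Gaussian density. The factor $\mathsf p(X_i\mid O)$ contributes $S^0_{ar}$.

In $\mathsf p(X_{-i}\mid X_i,O)$, only $\xi_{ir}$ moves, and its velocity is $w_{ia}$. For $l\ne i$ we can write
\[
\xi_{lr}=(\rho/s^2)\xi_{ir}+\sqrt\rho\,u_r'+\omega z_{lr},
\]
where $u_r'$ is independent of $\xi_{ir}$ and of these $z_{lr}$. Differentiating this Gaussian mixture gives the contribution $\frac\rho{s^2\omega}\ip{w_{ia},\E[\sum_{l\ne i}z_{lr}\mid X,O]}$. Its conditional mean given $(X_i,\Pi_t,O)$ is $S_{ar}$.
\end{proof}

\subsection{Reduction to Single Records}
Let $\cG_{ij}$ be generated by $\cH$ and all columns of $X_i$ other than $x_{ij}$. Given $(O,u)$, the $b$ variables $z_{ir}(j)$ and $w_{ia}(j)$ are independent standard normal coordinates for $x_{ij}$. For each such coordinate $\zeta$, define its \emph{leakage} as
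\[
\Lambda(\zeta)=\E\big[\E[\zeta\mid\cG_{ij}]^2+\E[\zeta^2-1\mid\cG_{ij}]^2\big].
\]
\begin{lemma}\label{lem:reduce}
$\displaystyle\E S_{ar}^2\le C\rho^2\sum_{l\ne i}\sum_{j=1}^N\big(\Lambda(w_{ia}(j))+\Lambda(z_{lr}(j))\big)$.
\end{lemma}
\begin{proof}
Write $w=w_{ia}$, $z_l=z_{lr}$ and $\bar z_l=\E[z_l\mid\cH]$. Conditioning also on $u$ and applying Jensen's inequality gives $\E S_{ar}^2\le2\rho^2\E\ip{w,\sum_{l\ne i}\bar z_l}^2$. Given $\cH$ and $X_i$, the residuals $z_l-\bar z_l$ are independent and centered. Since $\E\ip{w,\sum_{l\ne i}z_l}^2=(m-1)N$,
\begin{equation}
\E\Big\langle w,\sum_{l\ne i}\bar z_l\Big\rangle^2=\sum_{l\ne i}\big(N-\E\ip{w,z_l-\bar z_l}^2\big).\label{eq:pyth}
\end{equation}

Fix $l$ and condition on $\cH$. Gram--Schmidt in increasing order of $j$ gives $\Cov(w\mid\cH)=GG^\top$ with $G$ lower triangular. In decreasing order it gives $\Cov(z_l\mid\cH)=G'G'^\top$ with $G'$ upper triangular. The diagonal entries of $G^\top G'$ are $G_{jj}G'_{jj}$, so
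\[
\E[\ip{w,z_l-\bar z_l}^2\mid\cH]\ge\norm{G^\top G'}_F^2\ge\textstyle\sum_jG_{jj}^2G_{jj}'^2.
\]
Let $V_j=\Var(w(j)\mid\cG_{ij})$ and $V_j'=\Var(z_l(j)\mid\cG_{lj})$. The number $G_{jj}^2$ is the mean squared error of a $\cG_{ij}$-measurable predictor of $w(j)$, so $G_{jj}^2\ge\E[V_j\mid\cH]$. Likewise $G_{jj}'^2\ge\E[V_j'\mid\cH]$. Since $V_j$ and $V_j'$ are independent given $\cH$, term $l$ of \eqref{eq:pyth} is at most $\sum_j\E[1-V_jV_j']$.

For all real $V$ and $V'$,
\[
1-VV'\le(1-V)+\tfrac12(1-V)^2+(1-V')+\tfrac12(1-V')^2.
\]
Let $H_1$ and $H_2$ be the two conditional means in the definition of $\Lambda(\zeta)$, and let $V$ be the conditional variance of $\zeta$. Then $1-V=H_1^2-H_2$ and $\E H_2=0$. From $H_1^2\le1+H_2$ we get $H_1^4\le2H_1^2+H_2^2$, and hence $(1-V)^2\le4H_1^2+4H_2^2$. Therefore $\E[(1-V)+\frac12(1-V)^2]\le3\Lambda(\zeta)$, which proves the lemma.
\end{proof}

\subsection{Leakage of a Single Record}
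\begin{lemma}\label{lem:total}
For all $i$ and $j$, the leakages of the $b$ coordinates of $x_{ij}$ sum to at most $C\epsilon^2$.
\end{lemma}
\begin{proof}
Condition on $O$, $u$ and the other columns of $X_i$. Let $\E_*$ integrate $x=x_{ij}$ over its conditional law, and let $\Gamma=\cN(0,I_b)$. By \eqref{eq:product}, the density of the transcript given $x$ is $f_\pi(x)g(\pi)$. Here $f_\pi$ is agent $i$'s factor, and $g$ is the product of the other factors, averaged over the other blocks.

Let $\bar f_\pi=\int f_\pi\,d\Gamma$, and let $1+F_\pi$ be the ratio $f_\pi/\bar f_\pi$ truncated to $[e^{-\epsilon},e^\epsilon]$. Set $F_\pi=0$ if $\bar f_\pi\in\{0,\infty\}$. Then $|F_\pi|\le2\epsilon$. Write
\[
f_\pi=\bar f_\pi(1+F_\pi)+d_\pi.
\]
Apply Definition~\ref{def:dp} in both directions, comparing a fixed $x$ with a draw from $\Gamma$. This gives
\begin{equation}
\textstyle\int|d_\pi(x)|\,g(\pi)\,d\pi\le2\delta\quad\text{for every }x.\label{eq:delta}
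\end{equation}

Let $h$ be $\zeta$ or $\zeta^2-1$ for a coordinate $\zeta$, and put
\[
H=\frac{\E_*[f_\pi h]}{\E_*f_\pi}=\E[h\mid\cG_{ij}],\qquad H^\circ=\frac{\E_*[F_\pi h]}{\E_*[1+F_\pi]}.
\]
Since $\E_*h=0$, we have $(H-H^\circ)\E_*f_\pi=\E_*[d_\pi(h-H^\circ)]$. Also $|H^\circ|\le C$, so \eqref{eq:delta} gives $\E|H-H^\circ|\le C\delta$. The fourth moment of $H-H^\circ$ is bounded by a constant. H\"older's inequality then yields
\begin{equation}
\E(H-H^\circ)^2\le C\delta^{2/3}=C\epsilon^2/b.\label{eq:approx}
\end{equation}
The $2b$ functions $h$ are orthogonal under $\E_*$ and have squared norm at most $2$. By Bessel's inequality, $\sum_h(H^\circ)^2\le C\E_*F_\pi^2\le C\epsilon^2$. Adding the $2b$ errors \eqref{eq:approx} completes the proof.
\end{proof}

For $k=1$, write $v_i=o_{i1}$ and define
\[
\kappa(t)=\max_i\E\big\lVert\E[v_iv_i^\top\mid X_i,\Pi_t]\big\rVert\in[1/b,1].
\]
\begin{lemma}\label{lem:aim}
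If $k=1$ and $t\ge1$, then $\Lambda(z_{i1}(j))\le C\epsilon^2\kappa(t-1)$.
\end{lemma}
\begin{proof}
Keep the notation of the previous proof. Write $v=v_i$, $z=z_{i1}(j)$ and $\upsilon=u_1(j)$, and let $h$ be $z$ or $z^2-1$. By \eqref{eq:approx} and $\kappa\ge1/b$, it is enough to bound $\E(H^\circ)^2$.

\emph{Step 1: a quadratic form in $v$.} Put $\beta=\sqrt\rho\,\upsilon$. The density of $x$ with respect to $\Gamma$ is
\[
R=\omega^{-1}e^{(\beta+\omega z)^2/2-z^2/2}\le\omega^{-1}e^{\beta^2/2+\beta\omega z}.
\]
By Cauchy--Schwarz, $\int(Rh)^2d\Gamma=\E_*[Rh^2]\le Ce^{3\rho\upsilon^2/2}$. The function $Rh$ has mean zero under $\Gamma$, and it depends on $x$ only through $v^\top x$. Hence
\[
(H^\circ)^2\le Ce^{3\rho\upsilon^2/2}\Var_\Gamma\big(\E_\Gamma[F_\pi\mid v^\top x]\big).
\]
Let $F^{(d)}$ be the symmetric tensor of degree-$d$ Hermite coefficients of $F_\pi$, normalized so that $\sum_d\norm{F^{(d)}}_F^2=\int F_\pi^2d\Gamma$. The variance above equals $\sum_{d\ge1}\ip{F^{(d)},v^{\otimes d}}^2$. View $F^{(d)}$ as a $b\times b^{d-1}$ matrix, and set $M=\sum_{d\ge1}F^{(d)}F^{(d)\top}$. Since $v^{\otimes(d-1)}$ is a unit vector,
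\begin{equation}
(H^\circ)^2\le Ce^{3\rho\upsilon^2/2}\,v^\top Mv,\quad M\succeq0,\quad\Tr M\le4\epsilon^2.\label{eq:quad}
\end{equation}

\emph{Step 2: what $M$ depends on.} The matrix $M$ is determined by the function $f_\pi$. It is therefore determined by the other columns of $X_i$, by $\Pi_{t-1}$ and by agent $i$'s own round-$t$ message. That message is independent of $v$ given $(X_i,\Pi_{t-1})$. So $\psi:=v^\top Mv/(4\epsilon^2)$ lies in $[0,1]$ and satisfies
\begin{equation}
\E\psi\le\kappa(t-1).\label{eq:psi}
\end{equation}

\emph{Step 3: removing the weight.} For this step, condition instead on $O$ and on all records other than record $j$. Then $\upsilon$ is standard normal, and $\psi$ is a function of the transcript. Let $\Psi(\upsilon)=\E[\psi\mid\upsilon]$. Differentiating the Gaussian density gives
\[
\textstyle\Psi'(\upsilon)=(\sqrt\rho/\omega)\sum_{l=1}^m\E[\psi\,z_{l1}(j)\mid\upsilon].
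\]
The blocks $x_{lj}$ are independent given $\upsilon$, so privacy implies
\[
\big|\E[\psi\mid\upsilon,x_{lj}]-\Psi(\upsilon)\big|\le2\epsilon\Psi(\upsilon)+\delta.
\]
Thus $\log(\Psi+\delta/\epsilon)$ is $K$-Lipschitz with $K=2\epsilon m\sqrt\rho/\omega$. Note that $\rho K^2\le C$, because $m\rho\le2\Delta$.

Tilt the law of $\upsilon$ by $\Psi+\delta/\epsilon$. By monotonicity of likelihood ratios, the tilted law lies stochastically between $\cN(-K,1)$ and $\cN(K,1)$. Under it, $|\upsilon|$ is stochastically dominated by $|Z|+K$ with $Z$ standard normal. The tilted mean of $e^{3\rho\upsilon^2/2}$ is then at most $e^{3\rho K^2}\E e^{3\rho Z^2}\le C$, as $\rho\le1/8$. Removing the conditioning,
\[
\E[e^{3\rho\upsilon^2/2}\psi]\le C(\E\psi+\delta/\epsilon).
\]
Combine this with \eqref{eq:quad}, \eqref{eq:psi} and $\delta/\epsilon\le1/b$.
\end{proof}

Now sum Lemma~\ref{lem:reduce} over $a$ and $r$. Each leakage of a $w$ coordinate appears $k$ times, and each leakage of a $z$ coordinate appears $b-k$ times. We also have $\rho^2mN\epsilon^2b\le4\gamma b^2$. Lemma~\ref{lem:total} therefore gives
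\begin{equation}
J(t)\le C\gamma b^2.\label{eq:J1}
\end{equation}
For $k=1$, Lemmas~\ref{lem:total} and~\ref{lem:aim} and $\kappa\ge1/b$ give the sharper bound
\begin{equation}
J(t)\le C\gamma b^2\kappa(t-1).\label{eq:J2}
\end{equation}

\subsection{From Information to Error}
\begin{lemma}\label{lem:overlap}
If $k=1$, then $\kappa(t)\le8/b+4J(t)/b^2$.
\end{lemma}
\begin{proof}
Let $i$ attain the maximum in $\kappa=\kappa(t)$, and write $v=v_i$. Let $\hat v$ and $\hat\kappa$ be a top unit eigenvector and the top eigenvalue of $\E[vv^\top\mid X_i,\Pi_t]$. The function $\phi=\ip{\hat v,v}^2$ has mean $\kappa$ and satisfies
\[
\textstyle\sum_aD_{a1}^2\phi=2-2b\phi,\qquad\sum_a(D_{a1}\phi)^2\le4\phi.
\]
Lemma~\ref{lem:parts} with $\Phi=D_{a1}\phi$ and Cauchy--Schwarz give
\begin{equation}
\textstyle2b\kappa-2\le\E\sum_aS^0_{a1}D_{a1}\phi+2\sqrt{\kappa J(t)}.\label{eq:kappa}
\end{equation}

Under (M), the first term on the right vanishes. Under (S), put $W=X_iX_i^\top-NI$. Then
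\[
\sum_aS^0_{a1}D_{a1}\phi=\frac{2\rho}{1+\rho}\big(\ip{\hat v,v}\,\hat v^\top Wv-\phi\,v^\top Wv\big).
\]
Since $\E[\ip{\hat v,v}v\mid X_i,\Pi_t]=\hat\kappa\hat v$, the conditional mean of this sum is at most $4\rho\norm W\hat\kappa$. The standard bound for sample covariances \cite[Thm.~4.6.1]{vershynin} gives, with probability at least $1-2e^{-x}$,
\[
\norm W\le N\rho+C\big(\sqrt{N(b+x)}+b+x\big).
\]
Because $N\rho^2\le c_0b$ and $\rho\le c_0$, this implies $4\rho\norm W\le b+x$ when $c_0$ is small. Hence $\E[4\rho\norm W\hat\kappa]\le b\kappa+2$.

In both cases, \eqref{eq:kappa} yields $b\kappa\le4+2\sqrt{\kappa J(t)}\le4+b\kappa/2+2J(t)/b$.
\end{proof}

\begin{lemma}\label{lem:error}
Let $k\le b/2$. Let $P_i$ be a rank-$k$ projector on $\R^b$ computed by agent $i$ after round $t$, and let $Y_i=\norm{(I-P_i)U_i}_F^2$. For every $\alpha>0$,
\[
\Pr[Y_i\le k\alpha]\le C\sqrt{\alpha\big(1+J(t)/(kb^2)\big)}.
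\]
\end{lemma}
\begin{proof}
The agent's coins are independent of $O$ given $(X_i,\Pi_t)$, so we may take $P_i$ to be a function of $(X_i,\Pi_t)$. Write $Y=Y_i$ and $d=k(b-k)$. Then $D_{ar}Y=-2o_{ia}^\top P_io_{ir}$, and
\[
\textstyle\sum_{a,r}(D_{ar}Y)^2\le4Y,\qquad\sum_{a,r}D_{ar}^2Y=2d-2bY.
\]
Take $\Phi_{ar}=D_{ar}\sqrt{k\alpha+Y}$. These functions satisfy $\sum\Phi_{ar}^2\le1$, and
\begin{align*}
\sum_{a,r}D_{ar}\Phi_{ar}&\ge\frac{d-Y/(k\alpha+Y)}{\sqrt{k\alpha+Y}}-b\sqrt k\\
&\ge\frac{kb}{4\sqrt{2k\alpha}}\,\mathbf 1\{Y\le k\alpha\}-b\sqrt k.
\end{align*}
Here we used $Y\le k$, $d\ge1$ and $d-\frac12\ge kb/4$. By Lemma~\ref{lem:parts} and \eqref{eq:local}, the mean of the left side is at most $b+\sqrt{J(t)}$. Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $P_i$ be a rank-$k$ projector whose range contains the columns of $\hat U_i$. The estimated subspace lies in the direct sum of these ranges, so the loss is at least $\sum_iY_i/(mk)$. Choose
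\[
\alpha=c\big/\big(1+J(T)/(kb^2)\big)
\]
so that Lemma~\ref{lem:error} gives $\Pr[Y_i\le k\alpha]\le0.1$ for every $i$. By Markov's inequality, with probability at least $0.8$, half or more of the agents have $Y_i>k\alpha$. The loss then exceeds $\alpha/2$. This holds on average over the prior, and hence for some $\Sigma$ in its support.

Part (a) now follows from \eqref{eq:J1}. For part (b), Lemma~\ref{lem:overlap} and \eqref{eq:J2} give \eqref{eq:rec}, with $\kappa(0)\le8/b$. If $\gamma\le1$, then \eqref{eq:J1} already gives constant loss. If $\gamma>1$, iterating \eqref{eq:rec} gives $\kappa(T-1)\le8(C\gamma)^{T-1}/b$. By \eqref{eq:J1} and \eqref{eq:J2},
\[
J(T)/b^2\le\min\{C\gamma,\ (C\gamma)^T/b\},
\]
which is the required bound for both (M) and (S).
\end{proof}

\section{Single Release}\label{app:one}
\begin{proof}[Proof of Corollary~\ref{cor:one}]
The release \eqref{eq:oneshot} has sensitivity $2\tau\sqrt{b/n}\le2/\sigma$, so it is private as in Appendix~\ref{app:dp}. With probability at least $0.99$, it agrees with its unclipped version, whose columns are independent $\cN(0,\Sigma+I)$ vectors. If $N'<p$, both upper bounds are trivial. Otherwise, \cite[Thm.~4.6.1]{vershynin} gives, with probability at least $0.9$ overall,
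\[
\norm{\hat\Sigma-\Sigma}^2\le Cp/N'\le Lpb/(\epsilon^2N).
\]
By the Davis--Kahan theorem in the form of \cite{yu}, the top $k$ eigenvectors of any symmetric $\hat\Sigma$ have loss at most $4\norm{\hat\Sigma-\Sigma}^2/\Delta^2$. This proves both upper bounds.

The lower bound in (a) is Theorem~\ref{th:lower}(b) with $T=1$. For (b), choose $k=\lfloor b/2\rfloor$ and $\Delta^2=\min\{c_0^2,kp/(\epsilon^2N)\}$. Then $\gamma\le k$, and Theorem~\ref{th:lower}(a) forces constant loss. Symmetrizing $\hat\Sigma$ does not increase its error, so Davis--Kahan forces $\norm{\hat\Sigma-\Sigma}^2\ge c\Delta^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{campbell} A. Campbell, A. Scaglione, and S. Peisert, ``Decentralized differentially private power method,'' arXiv:2507.22849, 2025.
\bibitem{dworkroth} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, 2014.
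\bibitem{bgw} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{STOC}, 1988.
\bibitem{dwork14} C. Dwork, K. Talwar, A. Thakurta, and L. Zhang, ``Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis,'' in \emph{STOC}, 2014.
\bibitem{hardtprice} M. Hardt and E. Price, ``The noisy power method: A meta algorithm with applications,'' in \emph{NeurIPS}, 2014.
\bibitem{liu} X. Liu, W. Kong, P. Jain, and S. Oh, ``DP-PCA: Statistically optimal and differentially private PCA,'' in \emph{NeurIPS}, 2022.
\bibitem{caixiazha} T. T. Cai, D. Xia, and M. Zha, ``Optimal differentially private PCA and estimation for spiked covariance matrices,'' arXiv:2401.03820, 2024.
\bibitem{wangxu} D. Wang and J. Xu, ``Principal component analysis in the local differential privacy model,'' \emph{Theor. Comput. Sci.}, 2020.
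\bibitem{li} J. Li, T. T. Cai, D. Xia, and A. R. Zhang, ``Federated PCA and estimation for spiked covariance matrices: Optimal rates and efficient algorithm,'' arXiv:2411.15660, 2024.
\bibitem{scaglione} A. Scaglione, R. Pagliari, and H. Krim, ``The decentralized estimation of the sample covariance,'' in \emph{Asilomar Conf. Signals, Systems and Computers}, 2008.
\bibitem{mcgregor} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, ``The limits of two-party differential privacy,'' in \emph{FOCS}, 2010.
\bibitem{chakraborty} A. Chakraborty, A. Auddy, and T. T. Cai, ``When data can't meet: Estimating correlation across privacy barriers,'' in \emph{NeurIPS}, 2025.
\bibitem{vertcov} ``Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism,'' arXiv:2612.20070, 2026.
\bibitem{auddy} A. Auddy, T. T. Cai, and A. Chakraborty, ``Interaction and minimax rates in differentially private vertical federated linear regression,'' arXiv:2612.06230, 2026.
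\bibitem{hadar} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{STOC}, 2019.
\bibitem{rahmani} M. R. Rahmani, M. H. Yassaee, M. A. Maddah-Ali, and M. R. Aref, ``Fundamental limits of distributed covariance matrix estimation under communication constraints,'' in \emph{ICML}, 2024.
\bibitem{mitliagkas} I. Mitliagkas, C. Caramanis, and P. Jain, ``Memory limited, streaming PCA,'' in \emph{NeurIPS}, 2013.
\bibitem{jain} P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, ``Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm,'' in \emph{COLT}, 2016.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
\bibitem{barnes} L. P. Barnes, W.-N. Chen, and A. \"Ozg\"ur, ``Fisher information under local differential privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
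\bibitem{simchowitz} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{STOC}, 2018.
\bibitem{kacham} P. Kacham and D. P. Woodruff, ``Lower bounds on adaptive sensing for matrix recovery,'' arXiv:2311.17281, 2023.
\bibitem{bun} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016.
\bibitem{gilyen} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, ``Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics,'' arXiv:1806.01838, 2018.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{yu} Y. Yu, T. Wang, and R. J. Samworth, ``A useful variant of the Davis--Kahan theorem for statisticians,'' \emph{Biometrika}, 2015.
\end{thebibliography}
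\end{document}
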